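\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\title{Can the Exact Pareto Front of a Multi-Objective MDP\\ Be Found in Constant Time per Face?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact Pareto front of a multi-objective Markov decision process (MO-MDP) with $S$ states and $A$ actions can be found by walking along its edges and examining the $S(A-1)$ neighboring policies at every vertex. We show that this work per vertex can be removed once the rewards are slightly noisy. Fix the number $D$ of objectives, take an arbitrary discounted MO-MDP in which every state can be initial, and add Gaussian noise of standard deviation $\sigma$ to its rewards. We give an algorithm that lists all $N$ faces of the resulting front, with exact coordinates, in expected
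\[
O(\E N)+\mathrm{poly}\bigl(A,\tfrac1{1-\gamma},\tfrac1\sigma,\log S\bigr)\,S^{\omega}
\]
arithmetic operations. Here $S^\omega$ is the cost of one matrix multiplication, and the constant per face does not depend on $S$, $A$, $\gamma$ or $\sigma$. For arbitrary bounded reward densities, a deterministic version takes expected time $O(S^{\max\{\omega,D-1\}})$. A three-objective front, which can have order $S^2$ faces, is therefore found within the time bound of a single exact policy evaluation. We prove that the exponent is optimal for every $D$. We also prove that the noise is needed: without it, $S^{1-o(1)}$ time per face is necessary under the Strong Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

The Pareto front of an MO-MDP records every optimal trade-off among the objectives. A decision maker who holds it can respond to a new preference without planning again. Li, Ju and Shroff~\cite{li} showed how to compute the whole front, including its faces of stochastic policies. Their starting point is that adjacent vertices almost surely correspond to deterministic policies that differ in one state. After one call to a planner, their algorithm moves from vertex to vertex by evaluating all policies at distance one.

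This takes order $S^4A$ operations per vertex. Rank-one updates, as in the parametric simplex method, lower the evaluation cost to $O(S^2A)$. However, any method that examines the neighbors of each vertex pays at least $S(A-1)$ per vertex. The exact coordinates of each new vertex also come from a new $S\times S$ linear system. With $D$ objectives, even simple random instances have order $S^{D-1}$ vertices, so these costs dominate. This leads to the question:
\begin{center}
\emph{Must computing the exact Pareto front cost more than writing it down?}
\end{center}

For noisy rewards the answer is no, apart from an additive term of matrix multiplication size. We subdivide the space of preferences and shrink the MDP along the way. On a small set of preferences most states have a single candidate action, and these states can be removed by exact elimination. One elimination then serves all the faces that belong to those preferences.

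Our contributions, for fixed $D$, are the following.
\begin{enumerate}
\item \textbf{Constant Time per Face.} For every transition kernel and all mean rewards, with Gaussian noise, we list the $N$ faces in expected time $C\,\E N+\widetilde O(S^\omega)$ (Theorem~\ref{thm:main}). The number of actions, the horizon and the noise level enter only the additive term. The bound refers to the expected size of the given instance's own front.
\item \textbf{The Exponent of the Problem.} For independent rewards with arbitrary bounded densities, a deterministic algorithm takes expected time $O(S^{\max\{\omega,D-1\}})$ (Theorem~\ref{thm:density}). On fronts with order $S^{D-1}$ vertices, the bound of~\cite{li} is of order $S^{D+3}$. An unconditional lower bound matches our exponent (Theorem~\ref{thm:lower}).
\item \textbf{Necessity of Noise.} For worst-case rewards, no algorithm runs in time $\mathrm{poly}(S)+NS^{1-\eta}$ with $\eta>0$, unless the Strong Exponential Time Hypothesis (SETH) fails (Theorem~\ref{thm:seth}).
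\end{enumerate}

\section{Related work}

Optimistic Linear Support~\cite{roijers} finds the vertices of the front with at least one planner call per vertex. The traversal of~\cite{li} needs only one call. Its distance-one property has since been extended to degenerate instances~\cite{sheeb} and to average costs~\cite{luo}. Fronts can be superpolynomially large in the worst case~\cite{etessami}, so running times should be measured against the size of the output.

Faster algorithms are known in special cases. If $A=2$ and the transitions ignore the action, the front is dual to an arrangement of $S$ hyperplanes, which can be built in time $O(S^{D-1})$ for $D\ge3$~\cite{eos}. For general transitions, the closest result is that of Gast, Gaujal and Khun~\cite{gast}. They compute the $S$ breakpoints of an indexable one-parameter problem, the Whittle indices, in $O(S^{2.5286})$ operations. Graur, Sidford and Tu~\cite{graur} give faster exact algorithms for a single objective. We know of no earlier method for general transitions whose cost per face is sublinear in $S$, with or without noise.

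Our input model is that of smoothed analysis~\cite{st}, and we borrow several tools. Action elimination goes back to MacQueen~\cite{macqueen}, and state elimination is used by Sonin~\cite{sonin}. Alternating deletion and contraction inside a recursion is Eppstein's technique for offline minimum spanning trees~\cite{eppstein}. Lemma~\ref{lem:ties} is an isolation argument in the style of Beier and V\"ocking~\cite{bv}. Algorithm~\ref{alg:cut} adapts Chazelle's hierarchical cuttings and his way of counting arrangement vertices~\cite{chazelle}. The lower bounds use the derivative inequality of Baur and Strassen~\cite{bs} and the variable splitting of Williams~\cite{williams}. The new ingredients are the comparison of near-ties with actual faces (Lemma~\ref{lem:rice}) and the decoupling property (Lemma~\ref{lem:bad}). They make the geometric tools applicable although the switching surfaces of an MDP are not hyperplanes.

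\section{Pareto front computation by shrinking the MDP}

We first fix the model, then outline the algorithm, and finally give its details.

\subsection{Preliminaries}

An MO-MDP has $S$ states, $A\ge2$ actions per state and a discount factor $\gamma\in(0,1)$. Put $n=SA$, $H=1/(1-\gamma)$ and $d=D-1\ge1$. From now on an \emph{action} is a state-action pair $i$. It has a state $s_i$, a transition row $P_i$ and a reward $r_i\in\R^D$. The return $J^\pi\in\R^D$ of a stationary policy is its expected discounted reward from the initial distribution $\mu$. As in~\cite{li}, we assume the following throughout.

\begin{assumption}\label{as:mu}
$\mu(s)>0$ for every state $s$.
\end{assumption}

The returns form a polytope whose vertices are returns of deterministic policies~\cite{li}. Let $N$ be the number of its nonempty faces that lie on the Pareto front. These are exactly the sets of maximizers of strictly positive weight vectors~\cite{ehrgott}. We parametrize weights by
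\[
\Theta=\{\theta\in\R^d:\theta\ge0,\ \textstyle\sum_j\theta_j\le1\},\qquad
w=w(\theta)=(\theta,\,1-\textstyle\sum_j\theta_j).
\]
Let $V_\theta$ be the optimal value function for the rewards $w^\top r_i$. Define the \emph{gap} of an action, the optimal set, and the number of \emph{near-ties} by
\begin{gather*}
g_i(\theta)=V_\theta(s_i)-w^\top r_i-\gamma P_iV_\theta\ \ge0,\\
\Opt(\theta)=\{i:g_i(\theta)=0\},\qquad k(\theta,t)=|\{i:g_i(\theta)\le t\}|-S.
\end{gather*}
Suppose that $\|r_i\|_\infty\le R$ for all $i$, and put $L=2dRH$. Optimal values and action values are maxima of $L$-Lipschitz functions of $\theta$ in the sup norm. So they are $L$-Lipschitz, and the gaps are $2L$-Lipschitz.

A \emph{cell} is a nonempty set of the form $\{\theta\in\operatorname{int}\Theta:\Opt(\theta)=B\}$.

\begin{lemma}\label{lem:cells}
Cells are convex, and they are in bijection with the faces of the Pareto front. The face of the cell with optimal set $B$ consists of the returns of the policies supported on $B$. It is the convex hull of the returns of the deterministic ones.
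\end{lemma}

The proof is in Appendix~\ref{app:exact}.

\paragraph{Reward models.}
The transitions, $\gamma$ and $\mu$ are arbitrary and are never perturbed. The vectors $r_i$ are independent and follow one of two models.
\begin{itemize}
\item \emph{Gaussian:} $r_i=\bar r_i+\sigma G_i$, with arbitrary $\bar r_i\in[-1,1]^D$, standard Gaussian $G_i$ and $0<\sigma\le1$.
\item \emph{Bounded density:} $r_i\in[-1,1]^D$, and $w(\theta)^\top r_i$ has density at most $\phi$ for every $\theta\in\Theta$, where $\phi\ge1$. Independent coordinates with densities at most $\phi/D$ suffice.
\end{itemize}
The algorithm is given the realized rewards and must output their exact front.

\paragraph{Cost and output.}
As in~\cite{li,gast}, arithmetic operations and comparisons have unit cost. Fix any $\omega\in(2,3)$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. The infimum of these numbers is the matrix multiplication exponent $\omega_0$. The letter $C$ and the notation $O(\cdot)$ hide constants that depend only on $D$ and $\omega$, unless we say that other parameters are fixed.

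Each face is output once, as the list of returns of its deterministic policies. Writing out a policy would take $S$ steps, so the policies are stored in the recursion tree. The actions that a face allows at a given state can be read from one root-to-leaf path.

\subsection{Algorithm Overview}

A node of the recursion holds a region of $\Theta$ and a small MDP that agrees with the original one on that region. The algorithm has three steps.
\begin{enumerate}[label=(\alph*)]
\item \textbf{(Shrinking)} Halve the current cube of preferences in every coordinate. In each subcube, use a rough solution to delete actions that cannot be optimal there. Eliminate the states that are left with one action.
\item \textbf{(Cutting)} When few states remain and they barely interact, each of them switches its action inside a thin slab. From then on, subdivide along the slabs instead of along the coordinate axes.
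\item \textbf{(Reporting)} When the MDP has constant size, list its faces by brute force. Report those that are anchored in the current region.
\end{enumerate}
Steps (a) and (c) already give the optimal exponent. Step (b) makes the cost per face independent of the horizon and of the noise level.

\subsection{Shrinking, cutting and reporting}

\paragraph{Reduced models.}
Suppose that some actions have been deleted and that every state keeps at least one. Let $E$ be the states with a single, \emph{forced} action, and let $U$ be the other states. Solve the Bellman equations on $E$ and substitute the result. With $G_E=(I-\gamma P_{EE})^{-1}$, a surviving action $i$ of a state in $U$ receives
\begin{equation}\label{eq:schur}
\rho_i=r_i+\gamma P_{iE}G_Er_E,\qquad q_i=\gamma P_{iU}+\gamma^2P_{iE}G_EP_{EU}.
\end{equation}
The return of a surviving policy becomes
\[
J^\pi=\mu_EG_Er_E+(\mu_U+\gamma\mu_EG_EP_{EU})V^\pi_U .
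\]
These data form the \emph{reduced model}. Its Bellman operator maps $v\in\R^U$ to $\bigl(\max_{i:s_i=s}(w^\top\rho_i+q_iv)\bigr)_{s\in U}$. Its \emph{size} $k$ is the number of its actions minus $|U|$, so it has at most $k$ states and $2k$ actions. It is \emph{valid} at $\theta$ if every deleted action has positive gap at $\theta$.

\paragraph{Shrinking.}
Cubes have the form $Q=c+[0,\delta)^d$ with corner $c\in\Theta$. The region of $Q$ is $Q\cap\Theta$. We write $\bar Q$ for the intersection of the closed cube with $\Theta$. Algorithm~\ref{alg:shrink} starts from $[0,2)^d$, the full MDP and $v=0$. It uses a reward bound $R$ and two parameters $K$ and $\zeta$, which we set later. Taking $K=0$ turns cutting off.

\begin{algorithm}[ht]
\caption{\textsc{Shrink}$(Q,\cM,v)$}\label{alg:shrink}
\begin{algorithmic}[1]
\State Let $k_Q$ be the size of the reduced model $\cM$.
\State \textbf{if} $k_Q\le d$ \textbf{then} \textsc{Report}$(Q\cap\Theta,\cM)$ and return.
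\State \textbf{if} $k_Q\le K$ and \textsc{Cut}$(Q,\cM)$ succeeds \textbf{then} return.
\For{each half-size subcube $Q'=c+[0,\delta)^d$ of $Q$ with $c\in\Theta$}
\State Obtain $v'$ from $v$ by $\lceil2H\rceil$ steps of value iteration in $\cM$ with $w=w(c)$.
\State Delete each $i$ with $\max_{j:s_j=s_i}(w^\top\rho_j+q_jv')-(w^\top\rho_i+q_iv')>5L\delta$.
\State Eliminate the states left with one action. Call the result $\cM'$ and restrict $v'$ to it.
\State \textsc{Shrink}$(Q',\cM',v')$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Cutting.}
Call $\cM$ \emph{decoupled} if each of its states $s$ has exactly two actions $s^0,s^1$, and $\sum_{s'\ne s_i}q_{is'}\le\zeta$ for every action $i$. In that case let $V^0$ be the vector-valued value function of the policy $s\mapsto s^0$. For a cube of side $\delta$, define
\begin{gather*}
a_i(\theta,v)=\frac{w^\top\rho_i+\sum_{s'\ne s_i}q_{is'}v(s')}{1-q_{is_i}},\\
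\ell_s(\theta)=a_{s^1}(\theta,V^0w)-a_{s^0}(\theta,V^0w),\qquad e=9H^2L\zeta\delta .
\end{gather*}
The function $\ell_s$ is affine. The \emph{slab} of $s$ is $\{|\ell_s|\le e\}$, and its \emph{walls} are the hyperplanes $\ell_s=\pm e$. A constant $\ell_s$ has no walls. All simplices below are relatively open and may have any dimension. A wall \emph{crosses} a simplex if it meets it without containing it. Algorithm~\ref{alg:cut} uses integer constants $b$ and $y$ that depend only on $d$.

\begin{algorithm}[ht]
\caption{\textsc{Cut}$(Q,\cM)$}\label{alg:cut}
\begin{algorithmic}[1]
\State \textbf{if} $\cM$ is not decoupled \textbf{then} fail.
\State Partition $Q\cap\Theta$ into $O(1)$ simplices, each with the model $\cM$.
\State Let $m$ be the least power of $b$ with $m\ge2k_Q$.
\While{$m>1$}
\For{each current simplex $\Delta$}
\State Pad the list of walls crossing $\Delta$ with dummies to length $m$.
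\Repeat
\State Draw $y$ entries of the list independently and uniformly.
\State Cut $\Delta$ by the drawn walls and take the barycentric subdivision.
\Until{each resulting simplex $\Delta'\subseteq\Delta$ is crossed by at most $m/b$ walls}
\For{each such $\Delta'$, starting from the model of $\Delta$}
\State Delete $s^0$ if $\ell_s>e$ on $\Delta'$, and delete $s^1$ if $\ell_s<-e$ on $\Delta'$. Eliminate these states.
\State \textbf{if} more than $m/b+d$ states remain \textbf{then} fail.
\EndFor
\EndFor
\State Make the new simplices current, and set $m\gets m/b$.
\EndWhile
\State Call \textsc{Report} on each current simplex and its model, and succeed.
\end{algorithmic}
\end{algorithm}

\paragraph{Reporting.}
The \emph{anchor} of a cell is the lexicographically least point of its closure. \textsc{Report} receives a region and a model of size at most $d+1$. It computes all cells of this model over the whole of $\Theta$. For each cell whose anchor lies in the region, it outputs the returns of the deterministic policies of that cell.

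\section{Why does shrinking work?}

The analysis has four parts.
\begin{enumerate}
\item \textbf{Exactness.} Rough solutions only decide what to delete, so the output is exact.
\item \textbf{Sparsity of Near-Ties.} With random rewards, the size of the model falls in proportion to the side of the cube.
\item \textbf{Near-Ties Produce Faces.} With Gaussian noise, the models can stay large only if the front is large.
\item \textbf{Decoupling Property.} The states that survive in a small cube rarely interact, so cutting finishes most branches.
\end{enumerate}

\subsection{Exactness}

\begin{lemma}\label{lem:exact}
Every model is valid on its region, and every run that terminates outputs each face exactly once. A visited cube $Q$ with corner $c$ and side $\delta$ satisfies
\begin{equation}\label{eq:sandwich}
k(\theta,L\delta)\le k_Q\le k(c,7L\delta)\qquad\text{for all }\theta\in\bar Q .
\end{equation}
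Creating its children costs $O(Hk_Q^\omega)$. A call to \textsc{Report} costs $O(1)$.
\end{lemma}

\paragraph{Proof Sketch}
The gaps are Lipschitz, so a large gap at the corner stays positive on the cube. Being the anchor of a convex cell is a local property, so the leaf that contains the anchor can recognize it. The proof is in Appendix~\ref{app:exact}.

\subsection{Sparsity of Near-Ties}

\begin{lemma}\label{lem:ties}
Fix $\theta$. If the $r_i$ are independent and each $w^\top r_i$ has density at most $\phi$, then
\[
\E\binom{k(\theta,t)}{m}\le\frac{(n\phi t)^m}{m!}\qquad\text{for all }t>0,\ m\ge1 .
\]
\end{lemma}

\paragraph{Proof Sketch}
Removing non-optimal actions leaves $V_\theta$ unchanged. So $m$ given actions are near-ties only if their independent rewards fall into $m$ intervals of length $t$ that the other rewards determine. The proof is in Appendix~\ref{app:ties}.

Halving $\delta$ thus multiplies the number of cubes by $2^d$ and divides the bound on the work per cube by $2^\omega$. The top of the recursion dominates if $d<\omega$, and the bottom dominates if $d>\omega$.

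\subsection{Near-Ties Produce Faces}\label{sec:params}

In the Gaussian model we use the parameters
\begin{gather*}
\Gamma=nH/\sigma,\qquad u=\lceil10D\sqrt{\ln\Gamma}\rceil,\qquad\kappa=AHu/\sigma,\qquad\varepsilon=(3-\omega)/3,\\
K=\lceil\kappa^{(d+2)/\varepsilon}\rceil,\qquad\zeta=\bigl(36\,\kappa^{d+4}K^{d+1}\bigr)^{-1}.
\end{gather*}
For $D\le3$ we turn cutting off, so let $D\ge4$ in the rest of this section. The algorithm takes for $R$ the least of $2u,4u,8u,\dots$ that bounds the rewards. Let $\cE$ be the event that $\|G_i\|_2\le u$ for all $i$. On $\cE$ we have $R=2u$. In Lemmas~\ref{lem:rice} and~\ref{lem:bad}, $L$ denotes the corresponding fixed number $4duH$.

Call a side length \emph{intermediate} if $(\Gamma u)^{-2D}\le\delta\le\zeta^2$. For any dyadic cube with corner $c\in\Theta$ and side $\delta$, visited or not, put
\[
\psi(Q)=\E\Bigl[\binom{k(c,7L\delta)}{d}\one_\cE\Bigr]+n^d\Pr[\cE^c].
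\]

\begin{lemma}\label{lem:rice}
For each intermediate $\delta$, the sum of $\psi(Q)$ over the cubes of side $\delta$ is at most $C\kappa^d\,\E N$.
\end{lemma}

\paragraph{Proof Sketch}
The noise density is nearly flat at this scale, and the noise also makes $d$ switching surfaces transversal. Hence $d$ near-ties come with a proportional rate of exact $d$-fold ties. Each exact tie is a face. The proof is in Appendix~\ref{app:gauss}.

\subsection{Decoupling Property}

Call a visited cube \emph{heavy} if $k_Q>K$, and \emph{light} if $d<k_Q\le K$. A light cube is \emph{bad} if one of the following holds, and \emph{good} otherwise:
\begin{enumerate}[label=(B\arabic*)]
\item its model is not decoupled;
\item it is decoupled, and some point of $\bar Q$ lies in $d+1$ slabs;
\item it is decoupled, and some point of the boundary of $\bar Q$ in $\R^d$ lies in $d$ slabs.
\end{enumerate}
Let $\chi_Q$ be the number of $d$-sets of walls whose intersection is a single point of $\bar Q$. Set $\chi_Q=0$ in case (B1).

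\begin{lemma}\label{lem:cut}
For every input, \textsc{Cut} has expected cost $O(k_Q^{d-\varepsilon}+\chi_Q)$. It succeeds on good cubes, and $\sum_{Q\text{ good}}\chi_Q\le2^dN$.
\end{lemma}

\begin{lemma}\label{lem:bad}
A cube $Q$ of intermediate side satisfies
\[
\Pr[\cE,\text{ and $Q$ is a bad light cube}]\le C\zeta\kappa^2K\,\psi(Q).
\]
\end{lemma}

\paragraph{Proof Sketch}
Where $d$ slabs cross, the Poincar\'e--Miranda theorem yields an exact tie, and hence a face that pays for the crossing. This gives Lemma~\ref{lem:cut} (Appendix~\ref{app:cut}). For Lemma~\ref{lem:bad}, the discounted visits that follow an action sum to at most $H$ over all states. Each state survives in a small cube only with small probability, so the survivors receive few of these visits. The slabs are then too thin for (B2) or (B3) to be likely (Appendix~\ref{app:gauss}).

\section{Efficiency of the Algorithm}

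\subsection{Time to Find the Pareto Front}

\begin{theorem}\label{thm:main}
For every $D\ge2$ there is a constant $C=C(D,\omega)$ with the following property. For every MO-MDP in the Gaussian model, Algorithm~\ref{alg:shrink} with the parameters of Section~\ref{sec:params} terminates almost surely and lists each face of the exact Pareto front once. Its number of operations $T$ satisfies
\[
\E T\ \le\ C\,\E N+\Bigl(\frac{A\,(1+\ln S)}{(1-\gamma)\,\sigma}\Bigr)^{C}S^\omega .
\]
\end{theorem}

\paragraph{Proof Sketch}
The coarse cubes give the second term. A heavy cube costs only a fraction $O(HK^{-\varepsilon})$ of $\binom{k_Q}{d}$, so Lemma~\ref{lem:rice} pays for it. Good cubes cost $O(1)$ per face, and bad cubes are rare. The proof is in Appendix~\ref{app:gauss}.

\begin{theorem}\label{thm:density}
In the bounded density model, the deterministic algorithm with $K=0$ and $R=1$ terminates almost surely, lists each face of the exact Pareto front once, and satisfies
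\[
\E T\le C\,H\,(\phi H)^{D-1}(SA)^{\max\{\omega,D-1\}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:ties}. Table~\ref{tab} compares this bound with those of the traversal methods.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $D=2$ & $D=3$ & $D\ge4$\\
\hline
Edge traversal~\cite{li} & $S^5$ & $S^6$ & $S^{D+3}$\\
Edge traversal with rank-one updates & $S^3$ & $S^4$ & $S^{D+1}$\\
Theorem~\ref{thm:density} & $S^\omega$ & $S^\omega$ & $S^{D-1}$\\
Lower bound (Theorem~\ref{thm:lower}) & $S^{\omega_0}$ & $S^{\omega_0}$ & $S^{D-1}$\\
\hline
\end{tabular}
\caption{Dependence on $S$ for fixed $A,\gamma,\phi$. The first two rows count only the policy evaluations, on a front with order $S^{D-1}$ vertices.}\label{tab}
\end{table}

\subsection{Limits on Further Improvement}

An \emph{algebraic algorithm} may use $+,-,\times,\div$, comparisons, arbitrary real constants and randomness.

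\begin{theorem}\label{thm:lower}
Fix $D\ge2$ and $\gamma\in(0,1)$. Let $A=2$, let $\mu$ be uniform, and let the reward coordinates be i.i.d., either uniform on $[-1,1]$ or centered Gaussian. For every algebraic algorithm that lists the exact front and every large $S$, there is a transition kernel on which $\E T=\Omega(S^{\max\{\omega_0,D-1\}})$.
\end{theorem}

For $D\le3$ the front has expected size $O(S^2)$, and the bound holds because its vertices encode a matrix product. The same encoding works for every $D$.

\begin{theorem}\label{thm:seth}
Assume SETH. There are no constants $c$ and $\eta>0$ for which a word-RAM algorithm lists the front of every MO-MDP with $D=A=2$ and $\gamma=1/2$ in time $O(S^c+NS^{1-\eta})$. This holds even if all input and output numbers have $\mathrm{polylog}(S)$ bits.
\end{theorem}

Both proofs are in Appendix~\ref{app:lower}.

\section{Conclusion and Future Directions}

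With noisy rewards, the exact Pareto front costs a constant per face plus matrix multiplication time, up to factors that depend only logarithmically on $S$. In the worst case, by contrast, a nearly linear cost per face is unavoidable under SETH. That is the order of the cost of looking once at each distance-one policy.

Our upper bounds count arithmetic operations and treat $D$ as fixed. The exponent $C$ in Theorem~\ref{thm:main} is large, and we have neither optimized it nor run experiments. It remains open whether Theorem~\ref{thm:main} holds for all bounded densities, and whether its additive term can be made independent of the horizon.

\appendix

\section{Exactness}\label{app:exact}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Let $x_i^\pi$ be the expected discounted number of uses of action $i$. Then
\[
w^\top J^\pi=\mu V_\theta-\sum_ix_i^\pi g_i(\theta).
\]
By Assumption~\ref{as:mu}, $x_i^\pi>0$ exactly when $\pi$ gives $i$ positive probability. So $J^\pi$ lies on the face exposed by $w(\theta)$ if and only if $\pi$ is supported on $\Opt(\theta)$. The face and the optimal set therefore determine each other. The vertices of the face are vertices of the polytope, so they are returns of deterministic policies.

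Fix a deterministic policy $\pi$ inside $B$. Then $\Opt(\theta)=B$ if and only if the affine functions $w^\top(r_i+\gamma P_iV^\pi-V^\pi(s_i))$ vanish for $i\in B$ and are negative for $i\notin B$. Hence the cell is convex.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
\emph{Elimination.} In~\eqref{eq:schur}, $q_{is}$ is the discounted probability that $s$ is the first state of $U$ reached after action $i$. So $q_i\ge0$, its entries sum to at most $\gamma$, and the reduced Bellman operator is a $\gamma$-contraction. Where the model is valid, $V_\theta$ satisfies the equations of the forced actions. Its restriction to $U$ is then the fixed point of the reduced operator, and the gaps are unchanged.

Substituting in stages gives the same result as substituting at once. Thus a child's model comes from a parent of size $k$ by one inversion and $O(1)$ products of matrices of order $O(k)$. The inverted matrix is strictly diagonally dominant, so recursive block inversion applies. The cost is $O(k^\omega)$. Value iteration adds $O(Hk^2)$.

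\emph{Shrinking.} We claim that the vector passed to a cube of side $\delta$ is within $L\delta$ of $V_c$. This holds at the root. For a child, the parent's vector is within $2L\delta+L\delta$ of $V_c$. The parent's model is valid at $c$, and $\gamma^{2H}<1/3$. This proves the claim.

The quantity tested in Algorithm~\ref{alg:shrink} is therefore within $2L\delta$ of $g_i(c)$. A newly deleted action has $g_i(c)>3L\delta$, and so $g_i>L\delta$ on $\bar Q$. Actions deleted earlier satisfy the same bound. A surviving action has $g_i(c)\le7L\delta$. This gives validity on all of $\bar Q$, and~\eqref{eq:sandwich}.

\emph{Cutting.} On $\bar Q$ all surviving gaps are at most $9L\delta$. Hence $0\le V_\theta-V^0w\le9HL\delta$ on $U$. In a decoupled model it follows that $0\le a_i(\theta,V_\theta)-a_i(\theta,V^0w)\le e$. So the continuous function $f_s(\theta)=a_{s^1}(\theta,V_\theta)-a_{s^0}(\theta,V_\theta)$ satisfies
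\begin{equation}\label{eq:slab}
|f_s-\ell_s|\le e\quad\text{on }\bar Q .
\end{equation}
We also have $V_\theta(s_i)-a_i(\theta,V_\theta)=g_i(\theta)/(1-q_{is_i})$, and one of the two actions at $s$ is optimal. So $s^0$ is non-optimal when $f_s>0$, and $s^1$ is non-optimal when $f_s<0$. Both gaps are at most $|f_s|$. The deletions in Algorithm~\ref{alg:cut} therefore preserve validity. We record one more consequence:
\begin{equation}\label{eq:ply}
\text{if $\theta\in\bar Q$ lies in $j$ slabs, then }k(\theta,2e)\ge j .
\end{equation}

\emph{Reporting.} A model of size at most $d+1$ has $O(1)$ candidate optimal sets. Each is described by $O(1)$ linear conditions, as in the proof of Lemma~\ref{lem:cells}. So its cells, anchors and returns take $O(1)$ operations.

The regions passed to \textsc{Report} partition $\Theta$. Let $p$ lie in one of them. By continuity, the model of that region is valid on a neighborhood of $p$ in $\Theta$. On this neighborhood its cells coincide with the true cells, after the forced actions are added to the optimal sets. A point of a closed convex set is lexicographically least if and only if it is least in some neighborhood. So the true cells and the reduced cells anchored at $p$ correspond one to one. Each face is therefore reported exactly once.
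\end{proof}

\section{Sparsity of Near-Ties}\label{app:ties}

Call a set $I$ of actions \emph{removable} if every state has an action outside $I$. Let $V_\theta^{-I}$ be the optimal value without $I$, and put
\[
Z_i^I(\theta)=w^\top r_i+\gamma P_iV_\theta^{-I}-V_\theta^{-I}(s_i),\qquad i\in I .
\]
Let $E_I(\theta,t)$ be the event that all these numbers lie in $[-t,0]$. Given the rewards $r_{-I}$ outside $I$, the $Z_i^I$ are independent, and each is a translate of $w^\top r_i$.

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
For fixed $\theta$, almost surely no $Z_i^I$ is zero. Then each state has a unique optimal action, since two optimal actions $i,j$ at one state would give $Z_i^{\{i\}}=0$. So $k(\theta,t)$ is the size of $\cN(\theta,t)=\{i:0<g_i(\theta)\le t\}$.

If $I\subseteq\cN(\theta,t)$, then $I$ is removable, $V_\theta^{-I}=V_\theta$, and $E_I(\theta,t)$ holds. Conversely, suppose that all $Z_i^I\le0$. Then $V_\theta^{-I}$ solves the full Bellman equation, so $V_\theta=V_\theta^{-I}$ and $Z_i^I=-g_i$. Thus, almost surely,
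\begin{equation}\label{eq:count}
\binom{k(\theta,t)}m=\sum_{I\text{ removable},\ |I|=m}\one_{E_I(\theta,t)} .
\end{equation}
Each event has probability at most $(\phi t)^m$ given $r_{-I}$, and there are at most $n^m/m!$ of them.
\end{proof}

The proof also shows a fact that we use in Appendix~\ref{app:gauss}:
\begin{equation}\label{eq:determined}
\text{if $Z_i^I(\theta)\le0$ for all $i\in I$, then the gaps at $\theta$ outside $I$ are those of the MDP without $I$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Put $\beta=7\phi L\ge1$. For a cube of side $\delta$ write $k=k(c,7L\delta)$ and $\lambda=n\beta\delta$. There are $O(\delta^{-d})$ such cubes. By Lemma~\ref{lem:exact}, $T\le C+CH\sum_Qk^\omega\one_{k>d}$, where the sum is over all dyadic cubes with corner in $\Theta$. We split it into three ranges.
\begin{itemize}
\item If $\delta\ge1/\beta$, use $k\le n$. These cubes contribute $O(\beta^dn^\omega)$.
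\item If $1/(n\beta)\le\delta<1/\beta$, then $\lambda\ge1$. Lemma~\ref{lem:ties} gives $\E k^3=O(\lambda^3)$, and so $\E k^\omega=O(\lambda^\omega)$. Since $\omega\ne d$, the geometric series $\sum_\delta\delta^{-d}(n\beta\delta)^\omega$ is dominated by one of its ends. It is $O(\beta^dn^{\max\{\omega,d\}})$.
\item If $\delta<1/(n\beta)$, use $k^\omega\one_{k>d}\le C\binom k{d+1}+C\binom k{d+3}$. Its expectation is $O(\lambda^{d+1})$. These cubes contribute $O((n\beta)^d)$.
\end{itemize}
As $\beta=O(\phi H)$, the bound follows. In particular $T$ is almost surely finite.
\end{proof}

Let $W_R$ be the number of cubes with $k(c,7L\delta)>d$, where $L=2dRH$. Since $\Pr[k>d]\le\min\{1,\lambda^{d+1}\}$, the same summation gives
\begin{equation}\label{eq:nodes}
\E W_R\le C(n\phi RH)^d\qquad(R\ge1).
\end{equation}
This uses only Lemma~\ref{lem:ties}, so it holds whether or not $R$ bounds the rewards. If $R$ does bound them and $k(\theta,0)>d$ for some $\theta$, then $W_R=\infty$. Hence, in both reward models,
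\begin{equation}\label{eq:generic}
\text{almost surely }k(\theta,0)\le d\text{ for all }\theta\in\Theta .
\end{equation}

\section{Cost of Cutting}\label{app:cut}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
\emph{One subdivision.} The sets of hyperplanes that cross a simplex form a set system whose VC dimension is bounded in terms of $d$. By the $\varepsilon$-net theorem~\cite{hw}, $y=O(b\log b)$ independent draws hit every such set of relative size above $1/b$, with probability at least $1/2$. No drawn wall crosses a new simplex. So each trial is accepted with probability at least $1/2$.

If $\dim\Delta<d$, a trial creates $O(y^{d-1})$ simplices. If $\dim\Delta=d$, their number is at most a constant times the number of complete flags of faces in the cut closure of $\Delta$. The affine hulls of a flag arise by successively intersecting $d$ hyperplanes, each a drawn wall or a facet of $\Delta$. An ordered $d$-tuple accounts for at most $2^d$ flags. Suppose that the vertex of a flag lies on a facet of $\Delta$. Then the tuple can be chosen to include that facet, at the first step at which the affine hull is contained in it. So there are $O(y^{d-1})$ such flags.

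Every other flag comes from $d$ drawn walls that meet in a single point of $\Delta$. Let $\chi(\Delta)$ count the $d$-sets of walls with this property. Each is drawn with probability at most $(y/m)^d$, and conditioning on acceptance at most doubles this. The expected number of children is therefore at most
\[
C_0\,y^{d-1}+C_0\,\chi(\Delta)\,(y/m)^d,
\]
where $C_0$ depends only on $d$. Fix $b$ so large that $C_0y^{d-1}\le b^{d-1/2}$.

\emph{All subdivisions.} Let $m_j=m_0b^{-j}$ be the value of $m$ in round $j$, and let $\nu_j$ be the expected number of simplices in that round. The simplices are disjoint, so
\[
\nu_{j+1}\le b^{d-1/2}\nu_j+C\chi_Qm_j^{-d}.
\]
Summing the geometric series gives $\nu_j\le C(m_0/m_j)^{d-1/2}+C\chi_Qm_j^{-d}$.

Until the procedure fails, a simplex in round $j$ has a model of size at most $m_j+d$. Processing it has expected cost $O(m_j^\omega)$. The total expected cost is at most
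\[
C\sum_j(m_0/m_j)^{d-1/2}m_j^\omega+C\chi_Q\sum_jm_j^{\omega-d}=O(k_Q^{d-\varepsilon}+\chi_Q).
\]
Here we used $m_0=O(k_Q)$ and $\max\{\omega,d-\frac12\}<d-\varepsilon$, which holds because $d\ge3$.

\emph{Success.} A state remains in $\Delta'$ only if its slab meets $\Delta'$. Then one of its walls crosses $\Delta'$, or the slab contains $\Delta'$. At most $m/b$ states are of the first kind. Unless (B2) holds, at most $d$ are of the second kind. So \textsc{Cut} succeeds on a good cube.

\emph{Charging to faces.} Let $Q$ be good, and take $d$ walls that meet in a single point of $\bar Q$. They belong to a set $\Sigma$ of $d$ distinct states whose functions $\ell_s$ have independent gradients. The intersection $\Pi$ of these slabs is a parallelepiped. It meets $\bar Q$, and it avoids the boundary of $\bar Q$ because (B3) fails. So it lies in the interior of $\bar Q$.

By~\eqref{eq:slab}, $f_s\ge0$ on the facet $\ell_s=e$ of $\Pi$, and $f_s\le0$ on the opposite facet. The Poincar\'e--Miranda theorem states that $d$ continuous functions with these signs have a common zero $\theta\in\Pi$. At $\theta$, both actions are optimal at each state of $\Sigma$. No other state is tied, because (B2) fails.

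The part of the cell of $\theta$ inside $\bar Q$ is contained in $\Pi$. By convexity the whole cell is contained in $\Pi$. Good cubes are leaves of Algorithm~\ref{alg:shrink}, so they are disjoint. The cell therefore determines both $Q$ and $\Sigma$. Each $\Sigma$ accounts for at most $2^d$ sets of walls, and Lemma~\ref{lem:cells} completes the proof.
\end{proof}

\section{Gaussian Estimates and the Main Theorem}\label{app:gauss}

We begin with two elementary facts. First, $\E\exp(\|G_i\|_2^2/4)=2^{D/2}$. By the choice of $u$,
\begin{equation}\label{eq:tail}
\Pr[\cE^c]\le n2^{D/2}\exp(-u^2/4)\le C(\Gamma u)^{-11D^2}.
\end{equation}

Second, given $r_{-I}$, the variable $Z=Z_i^I(\theta)$ is Gaussian with standard deviation $\tau=\sigma\|w\|_2\in[\sigma/\sqrt D,\sigma]$. Let $p$ be its density. Call $Z$ \emph{typical} if it is within $u\tau$ of its mean. This is the case on $\cE$. Let $t'\le t\le\sigma/u$. If $[-t,0]$ contains a typical value, then $\ln p$ varies on this interval by at most $t(u\tau+t)/\tau^2\le2D$. Therefore
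\begin{align}
\Pr[Z\in[-t,0],\ Z\text{ typical}]&\le C\,t\,p(0),\label{eq:flat1}\\
\Pr[Z\in[-t',0],\ Z\text{ typical}]&\le C\,(t'/t)\Pr[Z\in[-t,0]].\label{eq:flat2}
\end{align}
For intermediate $\delta$, the choice of $\zeta$ gives $9L\delta\le\sigma/u$ and $4e\le L\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:rice}]
Fix a removable $d$-set $I$ and condition on $r_{-I}$. Partition $\operatorname{int}\Theta$ into sets $\Theta_\pi$, according to the first deterministic policy $\pi$, in a fixed order, that is optimal without $I$. On $\Theta_\pi$ we have $Z_i^I(\theta)=w^\top\alpha_i$, where the $\alpha_i$ are independent Gaussian vectors with covariance $\sigma^2I$.

Write these $d$ affine functions as $z_0+\Xi\theta$. Row $i$ of $\Xi$ is $(\alpha_{ij}-\alpha_{iD})_{j\le d}$. Almost surely they have a unique common zero $\theta_{I,\pi}\in\R^d$. The substitution $z_0=-\Xi\theta$ has Jacobian $|\det\Xi|$, which gives the Kac--Rice identity
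\[
\Pr[\theta_{I,\pi}\in\Theta_\pi]=\int_{\Theta_\pi}p_I(\theta)\,\E\bigl[|\det\Xi|\bigm|Z^I(\theta)=0\bigr]\,d\theta .
\]
Here $p_I(\theta)$ is the density of $Z^I(\theta)$ at $0$.

Given $Z^I(\theta)=0$, the $\alpha_i$ are still independent Gaussians, with covariance $\sigma^2$ times the projection onto $w^\perp$. For a unit vector $x\in\R^d$, the product of row $i$ with $x$ is $\alpha_i^\top x'$, where $x'=(x,-\sum_jx_j)$. The vector $x'$ is orthogonal to $(1,\dots,1)$, and the angle between $w$ and $(1,\dots,1)$ has cosine at least $1/\sqrt D$. So the projection of $x'$ onto $w^\perp$ has length at least $1/\sqrt D$.

Each row thus has variance at least $\sigma^2/D$ in every direction. Its expected distance from the span of the preceding rows is at least $\sigma/C$. The determinant is the product of these distances, so its conditional expectation is at least $\sigma^d/C$.

If $\theta_{I,\pi}\in\Theta_\pi$, then $\Opt(\theta_{I,\pi})$ contains $\pi\cup I$. By~\eqref{eq:generic} it equals $\pi\cup I$. An optimal set of $S+d$ actions contains at most $2^d$ deterministic policies. So at most $2^dN$ pairs $(I,\pi)$ have $\theta_{I,\pi}\in\Theta_\pi$, and
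\[
\sum_I\int_\Theta\E\,p_I(\theta)\,d\theta\le C\sigma^{-d}\,\E N .
\]
Combining this with~\eqref{eq:count} and~\eqref{eq:flat1} for $t=9L\delta$, we get
\[
\int_\Theta\E\Bigl[\binom{k(\theta,9L\delta)}d\one_\cE\Bigr]d\theta\le C(L\delta/\sigma)^d\,\E N .
\]
On $\cE$ we have $k(c,7L\delta)\le k(\theta,9L\delta)$ for all $\theta$ in $c+\delta(\Theta-c)\subseteq\Theta$. These sets have volume $\delta^d/d!$ and cover each point at most $3^d$ times. So the first terms of the $\psi(Q)$ sum to at most $C(L/\sigma)^d\E N\le C\kappa^d\E N$. The second terms sum to $O(1)$ by~\eqref{eq:tail}, because $\delta\ge(\Gamma u)^{-2D}$. Since $N\ge1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bad}]
By the definition of $\psi$ and the Lipschitz bound on $\cE$,
\begin{equation}\label{eq:psi}
\E\binom{k(c,7L\delta)}d\le\psi(Q),\qquad\E\binom{k(\theta,L\delta)}d\le\psi(Q)\quad(\theta\in\bar Q).
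\end{equation}

\emph{Case (B1).} Put $t=7L\delta$ and $\cN=\cN(c,t)$. Let $\pi$ be the almost surely unique optimal policy at $c$. All actions of $\pi$ survive in $Q$, and they include the forced ones. The other $k_Q>d$ survivors lie in $\cN$. Let $M=(I-\gamma P^\pi)^{-1}$, and define for any two actions
\[
h(i,j)=M(s_i,s_j)+\gamma(P_iM)(s_j).\qquad\text{Then}\quad\sum_jh(i,j)\le2AH .
\]
If two survivors $i\ne j$ outside $\pi$ share a state, then $h(i,j)\ge1$. Otherwise each state of the reduced model has exactly one survivor outside $\pi$. For two such survivors $i\ne j$, both actions at $s_i$ have reduced weight at most $h(i,j)$ on $s_j$. Indeed,~\eqref{eq:schur} sums over a subset of the paths that $h(i,j)$ counts.

In either case (B1) implies $\sum_{i\ne j\in\cN}h(i,j)>\zeta$. Since $|\cN|>d$, the indicator that $Q$ is light and satisfies (B1) is at most
\[
\zeta^{-1}\sum_{|I|=d}\ \sum_{i\in I}\ \sum_{j\notin I}\one_{I\subseteq\cN}\,\one_{j\in\cN}\,h(i,j).
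\]
Fix a term and condition on $r_{-j}$. By~\eqref{eq:determined}, the factor $\one_{I\subseteq\cN}h(i,j)$ is constant on the event $Z_j^{\{j\}}(c)<0$. Apply~\eqref{eq:flat2} with the lengths $t$ and $\sigma/u$. This gives
\[
\E\bigl[\one_{I\subseteq\cN}\one_{j\in\cN}h(i,j)\one_\cE\bigr]\le C\,\frac{ut}\sigma\,\E\bigl[\one_{I\subseteq\cN}h(i,j)\bigr].
\]
Now sum over $j$, $i$ and $I$, and use~\eqref{eq:psi} and $\delta\le\zeta^2$. The probability of this case is at most
\[
C\zeta^{-1}(uL\delta/\sigma)AH\,\psi(Q)\le C\zeta\kappa^2\psi(Q).
\]

\emph{Case (B2).} Put $\xi=e/(L\delta)=9H^2\zeta$. Fix an $(e/L)$-net of $\bar Q$ with $O(\xi^{-d})$ points. Suppose that $\cE$ holds and that $Q$ is light and satisfies (B2). By~\eqref{eq:ply} and~\eqref{eq:sandwich}, some net point $\theta$ has $k(\theta,4e)\ge d+1$ and $k(\theta,L\delta)\le K$.

Fix $\theta$ and a removable $(d+1)$-set $I$, and condition on $r_{-I}$. By~\eqref{eq:determined}, $k(\theta,L\delta)$ is constant on the event $E_I(\theta,L\delta)$. Apply~\eqref{eq:flat2} to each $i\in I$, with the lengths $4e$ and $L\delta$, and sum over $I$ using~\eqref{eq:count}. We obtain
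\begin{align*}
\Pr\bigl[\cE,\ k(\theta,4e)\ge d+1,\ k(\theta,L\delta)\le K\bigr]
&\le C\xi^{d+1}\,\E\Bigl[\binom{k(\theta,L\delta)}{d+1}\one_{k(\theta,L\delta)\le K}\Bigr]\\
&\le C\xi^{d+1}K\,\psi(Q).
\end{align*}
A union bound over the net gives $C\xi K\psi(Q)$.

\emph{Case (B3).} The boundary of $\bar Q$ has an $(e/L)$-net of $O(\xi^{-(d-1)})$ points. On $\cE$, (B3) implies $k(\theta,4e)\ge d$ at one of them. By the same argument, this has probability at most $C\xi^d\psi(Q)$ at each point. The total is $C\xi\psi(Q)$.

Since $\xi\le9\kappa^2\zeta$, the three bounds prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:exact} it suffices to bound $\E T$. Lemma~\ref{lem:ties} applies with $\phi=\sqrt D/\sigma$. Given the rewards, every visited cube has expected cost $O(Hn^{D+1})$, and $O(Hn^d)$ if $D\ge4$.

\emph{Outside $\cE$.} Suppose that $\cE$ fails and $R=2^{j+1}u$. Then some $\|G_i\|_2$ exceeds $u_j=u\max\{1,2^{j-1}\}$. The indicator of this event is at most $\sum_i\exp((\|G_i\|_2^2-u_j^2)/4)$. Reweighting by $2^{-D/2}\exp(\|G_i\|_2^2/4)$ doubles the variance of $G_i$. It preserves independence and the density bound, so~\eqref{eq:nodes} still applies. The algorithm visits $O(1+W_R)$ cubes. Hence, using~\eqref{eq:tail},
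\[
\E[T\one_{\cE^c}]\le C\,Hn^{D+1}\sum_{j\ge0}n\exp(-u_j^2/4)\,(2^j\Gamma u)^d=O(1).
\]

\emph{On $\cE$, for $D\le3$.} The calculation for Theorem~\ref{thm:density} applies with $\beta=O(\kappa)$. It gives $\E[T\one_\cE]\le CH\kappa^dn^\omega$.

\emph{On $\cE$, for $D\ge4$.} The terms $\chi_Q$ of all good cubes total $O(N)$ by Lemma~\ref{lem:cut}. Charge the remaining cost $O(k_Q^{d-\varepsilon})$ of a good cube to its parent, and do the same with the cost $O(1)$ of a cube with $k_Q\le d$. The root pays for itself. Sizes never increase along the recursion. So a heavy cube now pays $O(Hk_Q^\omega+K^{d-\varepsilon})$, a bad cube pays $O(HK^d)$, and the other cubes below the root pay nothing. We distinguish three ranges of $\delta$.
\begin{itemize}
\item There are $O(\zeta^{-2d})$ cubes with $\delta>\zeta^2$. Together they pay $O(\zeta^{-2d}H(n^\omega+K^d))\le\kappa^CS^\omega$.
\item Let $\delta$ be intermediate. A heavy cube pays $O(Hk_Q^{d-\varepsilon})\le CHK^{-\varepsilon}\binom{k_Q}d$. By~\eqref{eq:sandwich} and Lemmas~\ref{lem:rice} and~\ref{lem:bad}, the cubes of side $\delta$ pay in expectation at most
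\[
C\bigl(HK^{-\varepsilon}+HK^{d+1}\zeta\kappa^2\bigr)\kappa^d\,\E N\le CH\kappa^{-2}\,\E N .
\]
There are $O(\log(\Gamma u))=O(u^2)$ intermediate sides, and $Hu^2\le\kappa^2$. The total is $O(\E N)$.
\item Let $\delta<(\Gamma u)^{-2D}$. By Lemma~\ref{lem:ties}, the expected number of cubes of side $\delta$ with $k(c,7L\delta)>d$ is $O((\Gamma u)^{d+1}\delta)$. Each pays $O(Hn^d)=O(\Gamma^d)$. The sum over all such $\delta$ is $O(1)$.
\end{itemize}
In all cases $\E T\le C\,\E N+\kappa^CS^\omega$. Finally, $\kappa\le(AH(1+\ln S)/\sigma)^C$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

The notation introduced in each of the two proofs is local to it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The bound $S^{D-1}$.} Let every action lead to the same state. The cells are then cut out by the $S$ i.i.d.\ hyperplanes $w^\top(r(s,1)-r(s,0))=0$. Any $d$ of them meet in a single point of $\operatorname{int}\Theta$ with a probability $p_D>0$. Almost surely these points are distinct, and each is a cell. So $\E N\ge p_D\binom Sd$.

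\emph{The bound $S^{\omega_0}$: the instance.} Let $m=\lfloor(S-1)/3\rfloor$. Take three layers of $m$ states and an absorbing state $o$. Let $z=(X,Y,Z)$ be three $m\times m$ matrices with entries in $(0,\eta)$, where $\eta<1/m$. Action~1 at state $k$ of the first layer moves to the second layer according to the row $X_k$. Both actions of the second layer move to the third according to $Y$. Both actions of the third layer move to the first according to $Z$. All remaining probability goes to $o$.

Consider the weights $w=(\theta,1-\theta,0,\dots,0)$, and put
\[
b_s(\theta)=w^\top(r(s,1)-r(s,0)),\qquad v_s(\theta)=\max_aw^\top r(s,a).
\]
At $z=0$ the optimal action at $s$ is given by the sign of $b_s$. Independently for each $s$, this affine function has a root $\theta_s\in(0,1)$ with probability $1/2$. The roots are almost surely distinct. Let $\Sigma$ be the set of first-layer states that have such a root. For $k\in\Sigma$, let $\pi_k^0$ and $\pi_k^1$ be the two deterministic policies that are optimal at $\theta_k$ when $z=0$. They differ only at $k$, where $\pi_k^a$ plays $a$.

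Each of these policies is uniquely optimal for some strictly positive weight. This remains true for all small $z$, so its return is a Pareto vertex. Call the rewards \emph{suitable} if $|\Sigma|\ge m/2$ and all these returns are Pareto vertices for all $z\in(0,\eta)^{3m^2}$. For small $\eta$, the rewards are suitable with probability at least $1/3$.

\emph{From the algorithm to a straight-line program.} Suppose that $\E T\le T_0$ for all $z$. By Fubini's theorem we can fix suitable rewards and the algorithm's coins so that it is correct and stops within $4T_0$ steps on a set of $z$ of positive measure. There are finitely many computation paths of that length, and finitely many ways to match their outputs to policies. So one path computes all $J^{\pi_k^a}(z)$ on a set of positive measure. It therefore computes them as rational functions of $z$.

With $O(m)$ further operations we obtain the value $\tau_k(z)$ of $\theta$ at which $\pi_k^0$ and $\pi_k^1$ tie, and then
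\[
F(z)=-\gamma^{-3}\sum_{k\in\Sigma}b_k'\,\tau_k(z).
\]
Here $b_k'\ne0$ is the slope of $b_k$. The function $F$ is analytic at $z=0$.

\emph{The trilinear part of $F$.} The difference of the two returns is a positive multiple of the advantage of action~1 at $k$ under $\pi_k^0$. Let $\rho_1,\rho_2,\rho_3$ be the scalarized rewards of $\pi_k^0$ on the three layers, minus its scalarized reward at $o$. Expanding the Bellman equation shows that the scalarized advantage is
\[
b_k(\theta)+\gamma X_k\rho_2+\gamma^2X_kY\rho_3+\gamma^3X_kYZ\rho_1+(\text{terms of degree at least 2 in }X).
\]
Its root is $\tau_k$, and $\tau_k=\theta_k$ when $X=0$. By implicit differentiation, the part of $F$ that is linear in each of $X,Y,Z$ equals $\operatorname{tr}(XYZM)$. Here $M_{jk}=v_j(\theta_k)-v_o(\theta_k)$ for $k\in\Sigma$, and the other columns of $M$ are zero.

For $j\in\Sigma$, the function $v_j$ is an affine function plus $|b_j'|(\theta-\theta_j)_+$. Order $\Sigma$ by the roots. The matrix with entries $|b_j'|(\theta_k-\theta_j)_+$ is strictly upper triangular with nonzero superdiagonal, so it has rank $|\Sigma|-1$. The other terms have rank at most~3. So $p=\operatorname{rank}M\ge m/2-4$. A rank factorization of $M$ shows that $\operatorname{tr}(XYZM)$ restricts to the tensor of $p\times p$ matrix multiplication. By Bini's theorem~\cite{bini}, that tensor has border rank at least $p^{\omega_0}$.

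\emph{Conclusion.} By the Baur--Strassen theorem~\cite{bs}, one program of length $O(T_0+m)$ computes all the derivatives $\partial F/\partial X_{ij}$. Fix a point $z$ at which it divides by no zero. A product or quotient of two intermediate results $f,g$ has a Hessian in the span of their Hessians and of the rank-one matrices $\nabla f\,\nabla g^\top$, $\nabla g\,\nabla f^\top$ and $\nabla g\,\nabla g^\top$. So the Hessians of all outputs lie in the span of $O(T_0+m)$ rank-one matrices.

The tensor $\partial^3F/\partial X\,\partial Y\,\partial Z$ at $z$ therefore has rank $O(T_0+m)$. Such points are dense. Letting $z\to0$ shows that $\operatorname{tr}(XYZM)$ has border rank $O(T_0+m)$. Since $\omega_0\ge2$, we conclude that $T_0=\Omega(S^{\omega_0})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
SETH asserts that no single $\eta'>0$ allows $k$-SAT on $v$ variables to be solved in time $O(2^{(1-\eta')v})$ for all $k$. We may assume $c\ge2$ and $\eta<1$. Given a $k$-CNF formula, split its variables into two blocks of sizes $v_2=\lfloor v/(2c)\rfloor$ and $v_1=v-v_2$.

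\emph{Computing with states.} We build an MDP that is acyclic apart from a zero-reward sink, with uniform $\mu$. Say that two states $p,p'$ \emph{represent} a function $f(\theta)$ if $V_\theta(p)-V_\theta(p')$ is a known positive multiple of $f$. Affine functions are represented by rewards. Linear combinations are represented by random transitions, where $p$ and $p'$ are swapped for a negative coefficient and unused probability goes to the sink. The positive part $f_+$ is represented by a state that chooses between $p$ and $p'$, together with a state that moves to $p'$. A state that needs only one action has it duplicated.

\emph{The instance.} Put $t_1=\theta$ and $t_{j+1}=|2t_j-1|$. For $j\le v_1$, give the literal $x_j$ the strength $(t_j-\frac12)_+$, and give $\neg x_j$ the strength $(\frac12-t_j)_+$. For each clause $\mathcal C$, let $\lambda_{\mathcal C}$ be the sum of the strengths of its first-block literals, and put $u_{\mathcal C}=(1-2^{v_1+1}\lambda_{\mathcal C})_+$. All these functions are represented with $\mathrm{poly}(v)$ states and numbers of $\mathrm{poly}(v)$ bits.

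For each assignment $y$ of the second block, add a checker state that no transition enters. Using linear combinations as above, make the value of its action~1 minus the value of its action~0 a positive multiple of
\[
\tfrac12-\sum_{\mathcal C\text{ not satisfied by }y}u_{\mathcal C}(\theta).
\]
Then $S=2^{v_2}+\mathrm{poly}(v)$. All numbers, including the returns of deterministic policies, have $\mathrm{poly}(v)=\mathrm{polylog}(S)$ bits.

Let $x(\theta)$ be the assignment that sets $x_j$ true when $t_j>1/2$. The map $t\mapsto|2t-1|$ sends each half of $[0,1]$ onto $[0,1]$. So every first-block assignment is $x(\theta)$ for some odd multiple $\theta$ of $2^{-v_1-1}$. At such a point $|t_j-\frac12|\ge2^{-v_1-1}$ for all $j\le v_1$, and $u_{\mathcal C}=0$ for every clause that $x(\theta)$ satisfies. At every $\theta$, we have $u_{\mathcal C}=1$ for each clause that $x(\theta)$ does not satisfy. Hence some checker strictly prefers action~1 at some $\theta\in(0,1)$ if and only if the formula is satisfiable.

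\emph{The reduction.} Form a reference MDP by replacing action~1 of each checker with a copy of action~0. The two fronts are equal if and only if the formula is unsatisfiable.

All $t_j$ and all strengths are affine on each of the $2^{v_1}$ dyadic intervals. Each $u_{\mathcal C}$ adds at most one breakpoint per interval. So the reference front has at most $N_0=2^{v_1}\mathrm{poly}(v)$ faces.

Run the assumed algorithm on both MDPs, and stop it when it exceeds its time bound for $N_0$ faces. Answer ``unsatisfiable'' if both runs finish with the same set of vertices, and ``satisfiable'' otherwise. This takes time
\[
\bigl(2^{cv_2}+2^{v_1+(1-\eta)v_2}\bigr)\,\mathrm{poly}(v)\le2^{(1-\eta/(2c))v}\,\mathrm{poly}(v).
\]
The saving in the exponent does not depend on $k$, which contradicts SETH.
\end{proof}

\end{document}
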